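# Minimax Limits to the Efficiency Gain for a Subject-Level Coefficient in the Partially Linear Varying Coefficient Model with Random Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far weighted least squares can be improved for the coefficient of a subject-level covariate, in a partially linear varying coefficient model whose random intercept has an unknown law. The errors are normal with known variance, the covariate is independent of the rest of the design, and each of the $n$ subjects has $m\le n^{1-\epsilon}$ measurements. Among random effect laws with a bounded $k$th moment and a prescribed amount of Fisher information, the minimax rate is found up to constants for every $k\ge2$. The rate changes form at $k=4$, where it contains a logarithm. For $k=2$, not knowing the law inflates the squared error by a worst-case factor of exact order $\max\{1,(m^2/n)^{4/9}\}$. The lower bound hides an informative part of the law among uninformative decoys. A matching estimator is given that uses neither $k$ nor the amount of information.

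## 1. Introduction

Li [1] studied the partially linear varying coefficient model with a random effect and gained efficiency by weighting with the within-subject covariance matrix. The model in [1] specifies two moments of the random effect, and its theorem on variance components involves four. In the AIDS example of [1], the one constant coefficient retained belongs to a covariate that is fixed within each subject. For such a covariate the weighted estimator has variance of order $1/n$, however large the number $m$ of measurements. A statistician who knew the law of the random effect could reduce this variance by a factor as large as order $m$. We ask how much of that gain remains when the law is unknown.

For a fixed error law, the theory of adaptive estimation shows that nothing is lost. See, for example, [2] [3], and [4] for panel data. Uniform adaptation was considered in [5]. The closest quantitative work is [6], on the centre of a symmetric law. It attains the Fisher information of the law smoothed by normal noise of relative size at least $n^{-1/13}$, which here corresponds to $m\lesssim n^{2/13}$. Reference [7] shows that the rates for a known law cannot be attained over all symmetric unimodal laws. Positive results under log-concavity assumptions are in [7] [8]. These works do not give the size of the loss when adaptation fails.

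In this article that loss is determined up to constants, under conditions (C1)-(C5) below. The lower bound starts from the familiar random-sign perturbation [9] and adds a second, coarser random perturbation that masks the first. The upper bound shows that no better masking exists. It uses sample splitting as in [3], the variance criterion for approximate scores as in [6], and a stopping argument of Calderón-Zygmund type for Haar coefficients.

Section 2 gives the model and the results, and Section 3 constructs the estimator. Section 4 presents two examples, the second being the least favourable family. Section 5 concludes, and the proofs are in the Appendix.

## 2. Model and Minimax Property

### 2.1. The Ideal Gain

Consider

$$Y_{ij}=X_i\beta+Z_{ij}^{\mathrm T}\theta(U_{ij})+v_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m,\tag{1}$$

where $X_i$ is a standardized scalar covariate, $v_i$ has law $G$, and $\varepsilon_{ij}\sim N(0,1)$. Even with $\theta$ and the covariance matrix known, weighted least squares has asymptotic variance $(\operatorname{Var}v_i+1/m)/n$.

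Write $I(f)=\int f'^2/f$, and let $I_m(G)$ be this Fisher information for the density of $v_i+\bar\varepsilon_i$. Then $(\operatorname{Var}v_i+1/m)^{-1}\le I_m(G)\le m$. The Cramér-Rao bound for known $G$ is $1/\{nI_m(G)\}$. So when $\operatorname{Var}v_i\asymp1$, $I_m(G)$ is the order of the ideal gain over least squares. For fixed $k\ge2$ and $B_0>0$, put

$$\mathcal G_k(g)=\{G:\ Ev=0,\ E|v|^k\le B_0,\ I_m(G)\ge g\}.$$

### 2.2. The Attainable Gain

Let $\rho_k(s)=1$ for $s\ge1$, and for $0<s<1$ let

$$\rho_k(s)=\begin{cases}s^{4/3},&2\le k<4,\\ \{s/\log(e/s)\}^{4/3},&k=4,\\ s^{7k/(5k+1)},&k>4.\end{cases}\tag{2}$$

Define

$$A=\frac{m^{3/2+1/k}}{n},\qquad \Gamma(g)=\max\Big\{1,\ g\,\rho_k\big(g^{1+1/k}/A\big)\Big\}.\tag{3}$$

The theorems below show that $\Gamma(g)$ is the part of an ideal gain $g$ that can be guaranteed.

### 2.3. Minimax Properties

The following conditions are used. The laws of the covariates are fixed.

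(C1) $X_i$ is bounded, with mean 0 and variance 1.

(C2) The pairs $(Z_{ij},U_{ij})$ are identically distributed and $Z$ is bounded. The density of $U$ on $[0,1]$ and the eigenvalues of $E(ZZ^{\mathrm T}\mid U=u)$ are bounded away from 0 and infinity.

(C3) The components of $\theta$ have supremum norm and Lipschitz constant at most $B_0$.

(C4) The variables $X_i$, $v_i$, $\varepsilon_{ij}$ and the pairs $(Z_{ij},U_{ij})$ are mutually independent, with $\varepsilon_{ij}\sim N(0,1)$, $Ev_i=0$ and $E|v_i|^k\le B_0$.

(C5) $1\le m\le n^{1-20\gamma}$ for a known $\gamma\in(0,1/100]$.

Constants $c,C$ and all order symbols are uniform in $\beta,\theta,G,g$ and $m$.

**Theorem 1.** Under (C1)-(C5) there is $c>0$ such that, for all large $n$ and all $1\le g\le m$,

$$\inf_{\check\beta}\ \sup_{\beta,\ G\in\mathcal G_k(g)}P\Big(|\check\beta-\beta|\ge \frac{c}{\sqrt{n\Gamma(g)}}\Big)\ge\frac13 .\tag{4}$$

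The infimum is over all estimators, possibly randomized. The bound holds even if $\theta$ is known and $G$ is symmetric.

**Theorem 2.** Under (C1)-(C5), the estimator of Section 3 satisfies

$$\hat\beta-\beta=O_P\Big(\{n\,\Gamma(I_m(G))\}^{-1/2}\Big).\tag{5}$$

Since $\Gamma$ is nondecreasing, the minimax rate over $\mathcal G_k(g)$ is $\{n\Gamma(g)\}^{-1/2}$. Comparison with the Cramér-Rao bound gives the price of not knowing $G$.

**Corollary 1.** Assume (C1)-(C5). Let $\Pi=1$ if $A\le1$, and otherwise let

$$\Pi=\begin{cases}A^{4k/(7k+4)},&2\le k<4,\\ \{A\log(eA)\}^{1/2},&k=4,\\ A^{7k/(12k+8)},&k>4.\end{cases}$$

Then $nI_m(G)(\hat\beta-\beta)^2=O_P(\Pi)$, and no estimator makes this quantity $o_P(\Pi)$ uniformly.

The results carry over to the problem of [6], where $I_m(G)$ is called the smoothed Fisher information at radius $m^{-1/2}$.

**Corollary 2.** Suppose that only $\beta+v_1,\dots,\beta+v_n$ are observed. Let $m$ satisfy (C5) and let $1\le g\le m/2$. Over the symmetric laws in $\mathcal G_k(g)$, the minimax rate for $\beta$, in the sense of (4) and (5), is $\{n\Gamma(g)\}^{-1/2}$.

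This covers smoothing radii down to $n^{-1/2+10\gamma}$. Unlike [6], it concerns rates at a fixed confidence level and does not give leading constants.

## 3. Computation of the Estimator

Put $\tau=n^{-\gamma}$ and divide the subjects into five groups of size $\lfloor n/5\rfloor$.

A dyadic interval has the form $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$. The *shells* are the dyadic intervals $[-1,0)$, $[0,1)$, $[-2R,-R)$ and $[R,2R)$, for $R=1,2,4,\ldots\le n$. For a dyadic interval $Q$, let $\Lambda_Q$ be the symmetric tent function on $Q$ of height one.

**Step 1.** In group 1, put $\tilde\beta=\sum X_iY_{i1}/\sum X_i^2$. On each of $\lceil n^{1/4}\rceil$ equal bins for $U_{i1}$, let $\tilde\theta$ be the least squares coefficient of $Y_{i1}-X_i\tilde\beta$ on $Z_{i1}$. Undefined values are set to zero. For the other groups compute

$$T_i=\frac{18}{\sqrt m}\sum_{j=1}^m\{Y_{ij}-X_i\tilde\beta-Z_{ij}^{\mathrm T}\tilde\theta(U_{ij})\}.$$

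**Step 2.** From groups 2 and 3 retain independent Poisson numbers of subjects with mean $N=n/10$, or the whole group if it is too small. Let $\hat d_Q$ be the number of retained $T_i$ of group 2 in the left half of $Q$, minus the number in the right half. Let $\hat\mu_B$ be the number of retained $T_i$ of group 3 in $B$.

For a shell $S$, powers of two $\tau\le r\le\ell\le|S|$, and $j\in\{1,2\}$, define the *elementary score*

$$\sum_{B\subset S,\ |B|=\ell}(1+\hat\mu_B)^{-j}\sum_{Q\subset B,\ |Q|=r}\hat d_Q\Lambda_Q ,\tag{6}$$

where $B$ and $Q$ are dyadic.

**Step 3.** Let $\Psi$ contain all nonzero sums $\sum_Sc_S\psi_S$, where $\psi_S$ is an elementary score on $S$ and $c_S$ is zero or a power of two in $[1/n,n]$. Include also the functions $\max\{-1,\min(1,y/R)\}$ for $R=1,2,4,\ldots\le n$.

**Step 4.** For $\psi\in\Psi$ and $u\in\tau^2\mathbb Z\cap[-\tau,\tau]$, put $\psi_u(y)=\tau^{-2}\int_0^{\tau^2}\psi(y+u+w)\,dw$. With $\mathbb P_4$ denoting the average over group 4, let $\psi^\dagger$ be the function $\psi_u$ that maximizes

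$$\frac{|\mathbb P_4\psi_u'(T)|}{\{\mathbb P_4\psi^2(T)+\|\psi\|_\infty^2/(n\tau)\}^{1/2}}.\tag{7}$$

**Step 5.** Let $\hat t$ be the smallest root in $[-\tau^8,\tau^8]$ of $\sum X_i\psi^\dagger(T_i-wX_i)=0$, the sum being over group 5. Put $\hat t=0$ if there is none. Set $\hat\beta=\tilde\beta+\hat t/(18\sqrt m)$.

**Remark 1.** The procedure uses neither $k$, $B_0$ nor $I_m(G)$. We have $\log|\Psi|=O(\log n\log\log n)$, so it serves to prove attainability and is not proposed for routine use.

## 4. Examples

**Example 1.** Let $v_i=\pm c$ with equal probabilities. The inequality $2\sup f\le\int|f'|\le I(f)^{1/2}$ gives $I_m(G)\asymp m$. Theorem 2 then gives the rate $(nm)^{-1/2}$, against $n^{-1/2}$ for weighted least squares.

Smaller ideal gains need not be attainable. For $k=2$ and $m=n^{7/8}$,

$$\Gamma(g)=\begin{cases}1,&g\le n^{1/3},\\ g^3/n,&n^{1/3}\le g\le n^{1/2},\\ g,&g\ge n^{1/2}.\end{cases}$$

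Thus least squares is minimax in rate even over laws that are all promised to allow an ideal gain of $n^{1/3}$.

**Example 2.** Fix two smooth functions:

- $\chi$, with $0\le\chi\le1$ and $\sqrt\chi$ smooth, supported in $[1/8,7/8]$ and equal to 1 on $[1/4,3/4]$;
- $\eta$, supported in $[1/4,3/4]$, with $\int\eta=0$ and $\max\eta=\max|\eta|=1/2$.

Take $a>0$, $\ell\ge8$ and $a\ell\le\pi\le1/8$. A *block* is an interval $[y_0,y_0+\ell]$ with $y_0>0$, together with its mirror image. Its middle half contains $\lfloor\ell/2\rfloor$ nonoverlapping *cells* $[y_K,y_K+1]$, also taken with their mirror images. On the block put the random intensity

$$\Big(a+\frac{\kappa}{\ell}\Big)\chi\Big(\frac{|y|-y_0}{\ell}\Big)+a\sum_K\sigma_K\,\eta(|y|-y_K),\tag{8}$$

where $\kappa$ is Bernoulli$(\pi)$ and the $\sigma_K$ are random signs, all independent. The sum is the *ripple*, and the term with $\kappa$ is the *decoy*.

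Informally, the ripple carries much information when its signs are known. When they are unknown, it is seen only through subjects that share a cell. A decoy holds about one subject, so it cannot be recognized reliably. It carries little information, but it produces many pairs that share a cell, and these dilute the informative pairs. The least favourable laws are built from independent copies of (8).

## 5. Conclusion and Discussion

Under (C1)-(C5), the gain over weighted least squares that can be guaranteed for a subject-level coefficient has exact order $\Gamma(g)$. The proofs explain the role of the fourth moment. For $k<4$ the hardest laws put the ripple as far into the tail as the moment bound allows. For $k>4$ they move it inward, where more decoys can be afforded. For $k=4$ all intermediate positions are equally hard, and using them together produces the logarithm.

Leading constants, $m$ of order $n$ or larger, and dependence between $X$ and $(Z,U)$ are not treated here.

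## Appendix

Auxiliary notation is local to each subsection.

### A.1. Proof of Theorem 1

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, subadditive over products, and at most the chi-square divergence. Total variation is at most $H$. For Poisson processes, $H^2$ is at most the squared $L_2$ distance between the square roots of the intensities.

Given a random intensity $\lambda$, let $P_t$ be the law of the Poisson process of points $(x,y)$ with intensity $P_X(dx)\lambda(y-tx)\,dy$, averaged over $\lambda$.

**Lemma 1.** For the intensity (8), if $\delta>0$ and $\delta\|X\|_\infty\le1/4$, then

$$H^2(P_0,P_\delta)\le C\delta^2\big(a^4\ell^3/\pi+\pi/\ell^2\big).$$

*Proof.* Write (8) as $\lambda_\kappa+a\zeta$, where $a\zeta$ is the ripple. Then $\lambda_0\le\lambda_1$ and $\int\lambda_1\le3$.

First shift only the ripple. A configuration of $j$ points has density

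$$p_t=E\Big[e^{-\int\lambda_\kappa}\prod_{i=1}^j\{\lambda_\kappa(y_i)+a\zeta(y_i-tx_i)\}\Big]$$

with respect to $(P_X\otimes dy)^j/j!$. Keeping only $\kappa=1$ gives

$$p_0\ge\pi e^{-3}2^{-j}\prod_i\lambda_1(y_i).$$

Expand the product in $p_t$ according to the set $F$ of indices at which the ripple is chosen. The term $F=\emptyset$ does not depend on $t$. Each shifted bump stays in its cell. Hence, after averaging over the signs, another term survives only if the points of $F$ lie in cells, with an even number in each cell.

On the cells $\lambda_1\ge\max(a,1/\ell)$, so for such a term $a^{|F|}\le(a\ell)^2\prod_{i\in F}\lambda_1(y_i)$. Its product of bumps changes by at most $Cj\delta$. If $\mathcal E$ is the event that two points share a cell, it follows that

$$|p_\delta-p_0|\le Cj2^j\delta(a\ell)^2\,1_{\mathcal E}\prod_i\lambda_1(y_i).$$

Each cell has $\lambda_1$-mass at most $3/\ell$, so $\int_{\mathcal E}\prod_i\lambda_1(y_i)\le C^j/\ell$. The chi-square divergence is therefore at most

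$$\sum_j\frac{C^j}{j!}\,\frac{\delta^2(a\ell)^4}{\pi\ell}\le \frac{C\delta^2a^4\ell^3}{\pi}.$$

Next shift $\lambda_\kappa$ as well. This does not change the intensity on the support of the shifted ripple. By convexity the squared Hellinger distance is at most

$$\delta^2E\int\{(\sqrt{\lambda_\kappa})'\}^2\le C\delta^2(a+\pi/\ell)/\ell\le C\delta^2\pi/\ell^2 .$$

The triangle inequality completes the proof. ∎

*Parameters.* Let $\varsigma>0$ be a small constant depending only on $\chi$ and $\eta$, and then choose a small $c_0>0$. We specify the law of $V=\varsigma\sqrt m\,v$. On this scale the averaged error is $N(0,\varsigma^2)$. Define $L$ and $s$ by

$$Ls=\frac{768\,ng}{\varsigma^2m},\qquad L^{k+1}s=c_0nm^{k/2}.\tag{A.1}$$

Then $s\asymp g^{1+1/k}/A$, $s\ge c/n$ and $L\le m$.

If $s>1/512$, then $\Gamma(g)\ge cg$. Take $G=N(0,\min\{c_0,1/g-1/m\})$, which belongs to $\mathcal G_k(g)$. With $\theta$ known, the subject means are sufficient and follow a normal linear model with error variance at least $c/g$. The two-point bound gives (4).

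Now let $s\le1/512$, and let $u_0\le1$ be the smallest power of two with $u_0^{5k+1}\ge512s$. Put

$$\mathcal U=\begin{cases}\{1\},&k<4,\\ \{u_0,2u_0,4u_0,\dots,1\},&k=4,\\ \{u_0\},&k>4,\end{cases}\qquad q=|\mathcal U|.$$

For $k=4$ we have $q\asymp\log(e/s)$. For $u\in\mathcal U$ set

$$R=Lu,\qquad a=\frac{s}{qu},\qquad \ell=a^{-2/3}u^{-2k/3},\qquad \pi=a^{1/3}u^{-5k/3}.$$

These values satisfy

$$\ell\ge8,\quad \ell^{-2}\le a,\quad a\ell\le\pi\le\tfrac18,\quad \pi^2=a^4\ell^5,\quad \frac{R\pi}{\ell}=\frac{Ls}{qu^{k}}\ge n^{10\gamma}.$$

Also $R\ge Ls^{1/(k+1)}=(c_0nm^{k/2})^{1/(k+1)}$, so $R/\sqrt m\to\infty$.

For each $u\in\mathcal U$, fill $[R,2R]$ with $\lfloor R/\ell\rfloor$ independent blocks (8). Add $2n$ times a fixed even density with a smooth, compactly supported square root, rescaled to $[-c_0\sqrt m,c_0\sqrt m]$. Call the total $\lambda$, and give $V$ the density $\lambda/\int\lambda$.

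*Membership in $\mathcal G_k(g)$.* By Chebyshev's inequality, with probability $1-o(1)$ each range $[R,2R]$ has at most $2R\pi/\ell$ decoys. Work on this event.

The blocks belonging to $u$ have mass at most $6Ls/(qu^k)$. Thus $2n\le\int\lambda\le2n+6L\le3n$. The blocks contribute at most $6\cdot2^kL^{k+1}s$ to $\int|y|^k\lambda$. By (A.1), $E|v|^k\le B_0$ when $c_0$ is small. The law is symmetric.

Let $\bar\lambda$ be $\lambda$ convolved with $N(0,\varsigma^2)$. On $[R/2,5R/2]$ the function $\lambda$ has Lipschitz constant at most $Ca$, with $C$ depending only on $\chi$ and $\eta$. Hence on $[R,2R]$,

$$|\bar\lambda-\lambda|\le Ca\varsigma+O(ne^{-cR^2})\le a/8 .$$

In a cell of a block without a decoy, $\bar\lambda$ is at most $2a$ and oscillates by at least $a/4$. That cell contributes at least $a/32$ to $\int\bar\lambda'^2/\bar\lambda$. There are at least $R/8$ such cells for each $u$, and $Ra=Ls/q$. Therefore

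$$I_m(G)\ge\varsigma^2m\,\frac{Ls}{256\cdot3n}=g .$$

*Testing.* The central component and the blocks are independent. By Lemma 1 and $\pi^2=a^4\ell^5$,

$$H^2(P_0,P_\delta)\le C\delta^2\Big\{\frac nm+\sum_{u\in\mathcal U}\frac{R\pi}{\ell^3}\Big\}=C\delta^2\Big\{\frac nm+L\Big(\frac sq\Big)^{7/3}\sum_{u\in\mathcal U}u^{(k-4)/3}\Big\}.$$

In each of the three cases the last term in braces has order $Ls\rho_k(s)$. So $H^2\le C\delta^2n\Gamma(g)/m$. Take $\delta=c\{m/(n\Gamma(g))\}^{1/2}$, which tends to zero, with $c$ so small that $H\le1/4$.

With probability $1-o(1)$ the process has at least $n$ points. Choosing $n$ of them at random gives, conditionally on $\lambda$, an independent sample of $(X,tX+V)$. With $\beta=t/(\varsigma\sqrt m)$, the data in (1) can be generated from this sample.

Conditioning the prior on the event above changes total variation by $o(1)$. Thus the mixtures with $\beta=0$ and $\beta=\delta/(\varsigma\sqrt m)$ are supported on $\mathcal G_k(g)$ and are within total variation $1/3$. The two-point bound gives (4). ∎

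### A.2. Proof of Theorem 2

#### Reduction to a normal mixture

By independence, $\tilde\beta-\beta=O_P(n^{-1/2})$. In Step 1, each bin has expected count $O(n^{3/4})$ and an expected Gram matrix with eigenvalues at least $cn^{3/4}$. The variances of the counts, the Gram entries and the sums $\sum Z_{i1}(v_i+\varepsilon_{i1})$ add up to $O(n)$ over the bins. Their largest deviations are therefore $O_P(n^{1/2})$. With (C3), this gives $\|\tilde\theta-\theta\|_\infty=O_P(n^{-1/4})$.

Put $t=18\sqrt m(\beta-\tilde\beta)$ and $\delta=\tau^8$. Condition on group 1. With probability $1-o(1)$ we have $|t|\le\delta/2$ and $\|\tilde\theta-\theta\|_\infty\le n^{-1/5}$. Write

$$T_i=tX_i+e_i+\Delta_i .$$

Here $\Delta_i$ is the centred contribution of $\theta-\tilde\theta$, and $e_i$ is $18\sqrt m(v_i+\bar\varepsilon_i)$ plus the mean of that contribution. By Hoeffding's inequality, replacing every $\Delta_i$ by $\Delta_i1\{|\Delta_i|\le\delta\}$ changes the data with probability $o(1)$. We make this replacement. The variables $X_i,e_i,\Delta_i$ are independent.

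Let $f$ and $\tilde f$ be the densities of $e_i$ and $T_i$. Each is the density of a variable $V+18\xi$, with $\xi$ standard normal and independent of $V$. Each has $k$th absolute moment at most $Cm^{k/2}$ and Fisher information in $[c/m,1]$. Moreover $I(f)=I_m(G)/(324m)$.

Any such density, with score $\varphi=-f'/f$, satisfies

$$\int\varphi^4f\le I(f)/108,\qquad |f^{(j)}(y)|\le C_j\{f(y-1)+f(y+1)\}.\tag{A.2}$$

Indeed, $\varphi=E(\xi\mid e)/18$ and $\varphi'=\{1-\operatorname{Var}(\xi\mid e)\}/324\le1/324$, and integration by parts gives $E\varphi^4=3E\varphi^2\varphi'$. The second inequality holds for the normal density, because $\cosh$ dominates polynomials, and it is preserved by mixing.

#### From a score to an estimator

For bounded $\psi$ define

$$\|\psi\|^2=E\psi^2(e)+\frac{\|\psi\|_\infty^2}{n\tau},\qquad D_\psi(u)=\frac d{du}E\psi(e+u),\qquad D_\psi^*=\sup_{|u|\le\tau}|D_\psi(u)| .$$

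**Lemma 2.** Uniformly in $\psi$ and in $u,u'\in[-2\tau,2\tau]$:

(a) $E\psi^2(e+u)=E\psi^2(e)+o(\|\psi\|^2)$;

(b) $|D_\psi(u)-D_\psi(u')|\le C\tau^{-1}|u-u'|(D_\psi^*+\|\psi\|/n)$.

Furthermore, (c) $I(\tilde f)\ge cI(f)$.

*Proof.* We have $E\psi(e+u)=E\{\psi(e)\exp(u\xi/18-u^2/648)\}$, and likewise for $\psi^2$. On $|\xi|\le\log n$ the exponential is $1+o(1)$. The complement contributes $O(n^{-2}\|\psi\|_\infty^2)$. This proves (a).

The same identity gives $|D_\psi^{(j)}|\le C_j\|\psi\|_\infty\le C_j\sqrt n\|\psi\|$. So on $[-2\tau,2\tau]$, a Taylor polynomial $P$ of sufficiently large fixed degree satisfies $|D_\psi-P|+|D_\psi'-P'|\le C\|\psi\|/n$. Equivalence of norms on polynomials gives $\tau\sup_{[-2\tau,2\tau]}|P'|\le C\sup_{[-\tau,\tau]}|P|$. This proves (b).

For (c), write $I=I(f)$ and let $\psi$ be $\varphi$ clipped to $[-1,1]$. Then $\|\psi\|^2\le2I$ and $D_\psi(u)=E\psi(e+u)\varphi(e)$. By (A.2), $D_\psi(0)\ge I/2$. By (a) and the Cauchy-Schwarz inequality, $D_\psi^*\le CI$. Hence (b) gives

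$$I/4\le ED_\psi(tX+\Delta)=-\int\psi\tilde f'\le\{I(\tilde f)E\psi^2(T)\}^{1/2}\le C\{I(\tilde f)I\}^{1/2}.\qquad∎$$

**Lemma 3.** Put $J^*=\max_{\psi\in\Psi}(D_\psi^*/\|\psi\|)^2$. Then $J^*\ge c/m$, and conditionally on the first three groups, $\hat t-t=O_P\{(nJ^*)^{-1/2}\}$.

*Proof.* The first claim follows from the clipped linear function with $R$ a large constant multiple of $\sqrt m$. For this function $D_\psi(0)\ge1/(2R)$ and $\|\psi\|^2\le2$.

By Lemma 2(a), $E\psi_u'(T)^2\le C\tau^{-4}\|\psi\|^2$. Also $\|\psi\|_\infty^2\le n\tau\|\psi\|^2$, and there are at most $\exp(\log^2n)$ pairs $(\psi,u)$. Bernstein's inequality shows that, with probability $1-o(1)$, for all pairs the denominator of (7) is $(1+o(1))\|\psi\|$ and

$$|\mathbb P_4\psi_u'(T)-E\psi_u'(T)|\le\tau^{-2}n^{-1/2}\|\psi\|\log^2n=o(\|\psi\|\sqrt{J^*}).$$

The mean $E\psi_u'(T)$ is an average of $D_\psi$ over points within $2\tau^2$ of $u$. By Lemma 2(b), $D_\psi$ changes by $o(\|\psi\|\sqrt{J^*})$ over such distances. Thus the selected pair satisfies

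$$|D_0|=(1+o(1))\|\psi\|\sqrt{J^*},\qquad\text{where }D_0=D_\psi(u).$$

Condition on this pair, and let $W(w)$ be the average of $X_i\psi^\dagger(T_i-wX_i)$ over group 5. Since $X$ is centred and independent of $(e,\Delta)$, we have $W(t)=O_P(\|\psi\|/\sqrt n)$. Uniformly in $|w|\le\delta$,

$$EW'(w)=-(1+o(1))D_0,\qquad \operatorname{Var}W'(w)\le C\tau^{-4}\|\psi\|^2/n .$$

Hence $\int_{-\delta}^\delta|W'-EW'|=o_P(\|\psi\|/\sqrt n)$, and uniformly in $w$,

$$W(w)=-(1+o(1))D_0(w-t)+O_P(\|\psi\|/\sqrt n).$$

As $\delta\sqrt{nJ^*}\to\infty$, a root exists with probability $1-o(1)$, and every root has the stated accuracy. ∎

#### The value of the elementary scores

Put $\lambda=N\tilde f$. Outside an event of probability $o(1)$, the retained samples are independent Poisson processes with intensity $\lambda$. Let $\mu_Q=\int_Q\lambda$ and $d_Q=E\hat d_Q$. Then

$$\operatorname{Var}\hat d_Q=\mu_Q,\qquad |d_Q|\le\mu_Q,\qquad \int\Lambda_Q'\lambda=2d_Q/|Q|.$$

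For the score (6) and $Q\subset B$, put $w_Q=(1+\mu_B)^{-j}$ and $\hat w_Q=(1+\hat\mu_B)^{-j}$. Let

$$a=\sum_Qw_Qd_Q^2,\qquad b=a+\sum_Qw_Q^2\mu_Q^2 .$$

Call $a^2/(r^2b)$ the *value* of the score. Let $J_S$ be the maximum of 1 and the values on the shell $S$, and put $\mathcal J=\sum_SJ_S$.

**Lemma 4.** $\mathcal J/(nJ^*)=O_P(1)$.

*Proof.* Since $J^*\ge c/m$, we may assume $\mathcal J\ge n/m\ge\tau^{-20}$. Discard the shells with $J_S=1$, which removes $O(\log n)$ from $\mathcal J$.

On each other shell take a score of largest value and a power of two $c_S\in(a/(2rb),a/(rb)]$. Since $w_Q\mu_Q\le1$, we have $a\le b\le n$, and so $1/n\le c_S\le1/\tau$. Let $\psi=\sum c_S\psi_S$. Sums below run over all the chosen shells and their intervals $Q$.

Poisson moments give $E\hat w_Q^2\le Cw_Q^2$ and $E(1/\hat w_Q)\le C/w_Q$. Put

$$Y=\sum\frac{c_S}r\hat w_Qd_Q^2,\qquad Y_0=\sum\frac{c_S}rw_Qd_Q^2\asymp\mathcal J .$$

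By the Cauchy-Schwarz inequality, $Y_0^2\le Y\sum(c_S/r)w_Q^2d_Q^2/\hat w_Q$. The last sum has mean at most $CY_0$. Hence $\mathcal J/Y=O_P(1)$.

The difference $\int\psi'\lambda-2Y$ has mean zero and variance at most

$$C\sum(c_S/r)^2w_Q^2\mu_Qd_Q^2\le C\tau^{-2}\mathcal J=o(\mathcal J^2).$$

Also

$$E\int\psi^2\lambda\le C\sum c_S^2w_Q^2\mu_Q(d_Q^2+\mu_Q)\le C\mathcal J .$$

Given their sum, the counts of the two processes in $B$ are binomial with success probability $1/2$. So the first count exceeds $(1+\hat\mu_B)\log^2n$ with probability at most $\exp(-c\log^2n)$. A union bound gives $\|\psi\|_\infty\le\tau^{-1}\log^2n$, and hence $\|\psi\|_\infty^2/\tau\le\mathcal J$, with probability $1-o(1)$.

Finally, $|\int\psi'\tilde f|\le D_\psi^*$. Together with Lemma 2(a), this yields

$$nJ^*\ge c\,\frac{(\int\psi'\lambda)^2}{\int\psi^2\lambda+\|\psi\|_\infty^2/\tau},$$

and the lemma follows. ∎

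#### Fisher information and Haar coefficients

It remains to bound $\mathcal J$ from below. Write $\mathcal I_K=\int_K\lambda'^2/\lambda$ and $\mathcal I=\mathcal I_{\mathbb R}$. From now on a *cell* is a dyadic interval of length one. A cell $K$ is *good* if $\max\lambda\le4\min\lambda$ on the concentric interval $K^+$ of length three.

If $K$ is not good, then

$$\tfrac12\max_{K^+}\sqrt\lambda\le\int_{K^+}|(\sqrt\lambda)'|\le(3\mathcal I_{K^+}/4)^{1/2},$$

so $\mu_{K^+}\le9\mathcal I_{K^+}$. The Cauchy-Schwarz inequality then gives $\mathcal I_{K^+}\le9\int_{K^+}\lambda'^4/\lambda^3$. By (A.2), the cells that are not good carry at most $27\mathcal I/108=\mathcal I/4$.

Fix an integer $p\ge\max(6k,1/\gamma)$ and put $h_0=2^{-p}$. For a good cell and a power of two $h\le h_0$, set

$$F_K=\int_K\lambda'^2,\qquad H_K(h)=h^{-3}\sum_{Q\subset K,\ |Q|=h}d_Q^2 .$$

By (A.2), $|\lambda^{(j)}|\le C_j\mu_K$ on $K$. In particular $F_K\le C\mu_K^2$ and $\mathcal I_K\le4F_K/\mu_K\le C\mu_K$. Moreover,

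$$F_K\le C_0\{H_K(h)+h^{2p}\mu_K^2\}.\tag{A.3}$$

To see this, split $K$ into runs of $2^p$ intervals $Q$ of length $h$. On each run, $\lambda'$ is within $Ch^p\mu_K$ of a polynomial $P$ of degree less than $p$. If all the integrals $\int\Lambda_QP$ vanish, then $P$ has a zero inside each $Q$, so $P=0$. Equivalence of norms and scaling give $\int P^2\le Ch^{-1}\sum_Q(\int\Lambda_QP)^2$ on the run. Since $\int\Lambda_Q\lambda'=-2d_Q/h$, (A.3) follows.

Call a power of two in $[\tau,h_0]$ *admissible*. We obtain two bounds for good cells:

$$\mathcal I_K\le C\{H_K(h)/\mu_K+h^{2p}\mu_K\}\quad\text{for every admissible }h,\tag{A.4}$$

$$\mathcal I_K\le C\sum_{h\text{ admissible}}h^pH_K(h)^{1/2}+C\mu_K/n .\tag{A.5}$$

The first is immediate. For the second, assume $F_K>0$ and take the largest power of two $h\le h_0$ with $2C_0h^{2p}\mu_K^2\le F_K$. Then both $F_K\le Ch^{2p}\mu_K^2$ and $F_K\le2C_0H_K(h)$. Use the former if $h<\tau$, and their geometric mean otherwise.

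The next lemma limits the effect of any arrangement of decoys.

**Lemma 5.** Let the shell $S$ have length $R$ and mass $M=\mu_S$, and write $J=J_S$. For every admissible $h$,

$$\begin{aligned}\sum_{K\subset S\text{ good}}\mathcal I_K\le C\Big[&J+h^{2p}M+h^{-3}\big(J^{1/2}R^{1/2}+J^{3/7}R^{4/7}\big)\\&+\min\big\{J^{3/8}R^{1/2}M^{1/8},\ J^{5/12}R^{7/12}\big\}\Big].\end{aligned}$$

*Proof.* **A recursion over scales.** Consider the scores with $j=2$ and block length $\ell\ge1$. Put $\omega_B=(1+\mu_B)^{-2}$ and

$$a_\ell(r)=\sum_B\omega_B\sum_{Q\subset B,\,|Q|=r}d_Q^2,\qquad P_\ell(r)=\frac1r\sum_B\omega_B\sum_{Q\subset B,\,|Q|=r}\mu_Q^2 .$$

For these scores $b\le2rP_\ell(r)$, so

$$a_\ell(r)^2\le2Jr^3P_\ell(r).\tag{A.6}$$

The squared masses of the two halves of $Q$ add up to $(\mu_Q^2+d_Q^2)/2$. Hence $P_\ell(r/2)=P_\ell(r)+a_\ell(r)/r$, and (A.6) gives

$$P_\ell(r/2)^{1/2}\le P_\ell(r)^{1/2}+(Jr)^{1/2}.$$

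Since $\omega_B\mu_B^2\le\min(\mu_B,1)$, iteration from $r=\ell$ yields

$$P_\ell(r)\le C\bar P_\ell,\qquad \bar P_\ell:=J\ell+\min(M/\ell,\,R/\ell^2).$$

Inserting this into (A.6), we get for every admissible $h'$

$$\sum_B\omega_B\sum_{K\subset B}H_K(h')\le Ch'^{-3/2}(J\bar P_\ell)^{1/2},\tag{A.7}$$

and also

$$\sum_B\omega_B\sum_{K\subset B}\Big(\mu_K-\frac{\mu_B}\ell\Big)^2=P_\ell(1)-P_\ell(\ell)\le C(J\ell\bar P_\ell)^{1/2}.\tag{A.8}$$

Call a dyadic interval *light* if its mass is at most 1, and *heavy* otherwise. A light $B$ has $\omega_B\ge1/4$. Let $\mathcal K$ be a set of good cells whose ancestors of length $\ell$ are light. By (A.5), (A.7) and the Cauchy-Schwarz inequality,

$$\sum_{K\in\mathcal K}\mathcal I_K\le C|\mathcal K|^{1/2}(J\bar P_\ell)^{1/4}+\frac Cn\sum_{K\in\mathcal K}\mu_K .\tag{A.9}$$

We now partition the good cells and apply (A.4) or (A.9) to each part. The last terms of these two bounds total at most $C(h^{2p}M+1)$ and are omitted below.

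**Heavy cells.** If $\mu_K\ge1/h$, then $1+\mu_Q\le5h\mu_K$ for every $Q\subset K$ of length $h$. The score with $j=1$ and $\ell=r=h$ satisfies $a^2\le Jh^2(a+R/h)$. So over these cells,

$$\sum H_K(h)/\mu_K\le5a/h^2\le C(J+h^{-3/2}\sqrt{JR}).$$

If $1<\mu_K<1/h$, then $1/\mu_K\le4\omega_K/h$. Apply (A.6) with $\ell=1$, noting that $hP_1(h)\le R$. Over these cells, $\sum H_K(h)/\mu_K\le Ch^{-3}\sqrt{JR}$.

**Light cells.** Put $\ell_0=\min\{(M/J)^{1/2},(R/J)^{1/3}\}$, and let $\ell_*$ be the largest power of two not exceeding $\max(1,\ell_0)$. Then $\ell_*\le R$ and $\bar P_{\ell_*}\le9J\ell_*$. For $2\le\ell\le\ell_*$, both $\bar P_\ell$ and $\bar P_{\ell/2}$ are at most $CR/\ell^2$.

At most $R$ cells have a light ancestor of length $\ell_*$. By (A.9) they contribute at most $C\ell_*^{1/4}\sqrt{JR}$.

For every other light cell there is a unique power of two $\ell\in[2,\ell_*]$ such that its ancestor $B$ of length $\ell$ is heavy and its ancestor of length $\ell/2$ is light. Fix $\ell$ and distinguish two cases.

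- Over the cells with $\mu_K>1/(2\ell)$, (A.7) at length $\ell/2$ gives $\sum H_K(h)/\mu_K\le Ch^{-3/2}\sqrt{JR}$.
- A cell with $\mu_K\le1/(2\ell)$ has $\omega_B(\mu_K-\mu_B/\ell)^2\ge1/(16\ell^2)$, because $\mu_B>1$. By (A.8) there are at most $C\ell^{3/2}\sqrt{JR}$ such cells. By (A.9) at length $\ell/2$ they contribute at most $C\ell^{1/4}\sqrt{JR}$.

Sum over $\ell$. The number of its values is $\log_2\ell_*\le C(R/J)^{1/14}$, and $\sum\ell^{1/4}\le C\ell_*^{1/4}\le C(1+\ell_0^{1/4})$. Finally, $\ell_0^{1/4}\sqrt{JR}$ is the minimum in the statement. ∎

#### Completion of the proof

Choose a power of two $L$ with $L^k\asymp C_1nm^{k/2}/\mathcal I$, where $C_1$ is a large constant. Then $1\le L\le Cm\le n$. Good cells outside $[-L,L)$ carry information at most $Cnm^{k/2}/L^k$.

On each shell inside $[-L,L)$, apply Lemma 5 with an admissible $h$ within a factor two of $\max\{\tau,h_0(R/L)^{1/12}\}$. Then

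$$h^{-3}\le C(L/R)^{1/4},\qquad h^{2p}\le C\{1/n+(R/L)^k\}.$$

Since $\sum_SMR^k\le Cnm^{k/2}$, the terms $h^{2p}M$ total at most $C+Cnm^{k/2}/L^k$. For large $C_1$ and $n$, these terms and the outside cells account for at most $\mathcal I/4$.

Put

$$s=\frac{\mathcal I}L,\qquad x=\frac{\mathcal J}L,\qquad x_S=\frac{J_S}L,\qquad u=\frac RL,\qquad z_S=\frac{MR^k}{L^{k+1}s}.$$

Then $\sum x_S\le x$ and $\sum z_S\le C$. Summing over the shells and dividing by $L$ gives

$$s\le C(x+x^{1/2}+x^{3/7}+\Sigma),\tag{A.10}$$

where

$$\Sigma=\sum_S\min\big\{x_S^{3/8}(sz_S)^{1/8}u^{(4-k)/8},\ x_S^{5/12}u^{7/12}\big\}.$$

We claim that $x\ge cs\rho_k(s)$. For $s\ge1$ this follows from $\Sigma\le Cx^{5/12}$. Let $s<1$. If one of the first three terms in (A.10) is at least $cs$, then $x\ge cs^{7/3}\ge cs\rho_k(s)$. Otherwise $\Sigma\ge cs$, and there are three cases.

- If $k<4$, then $\Sigma\le Cx^{3/8}s^{1/8}$. Hence $x\ge cs^{7/3}$.
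- If $k=4$, use the first entry of the minimum on the $O(\log(e/s))$ shells with $u\ge s$, and the second entry on the rest. Hölder's inequality gives
$$\Sigma\le C\big[x^{3/8}s^{1/8}\log^{1/2}(e/s)+x^{5/12}s^{7/12}\big].$$
Hence $x\ge cs^{7/3}\log^{-4/3}(e/s)$.
- If $k>4$, split instead at $u_0=s^{1/(5k+1)}$. Then
$$\Sigma\le C\big[x^{3/8}s^{1/8}u_0^{(4-k)/8}+x^{5/12}u_0^{7/12}\big].$$
Whichever term is larger, $x\ge cs^{(12k+1)/(5k+1)}$.

This proves the claim, that is, $\mathcal J\ge c\,\mathcal I\rho_k(\mathcal I/L)$.

Write $g=I_m(G)$. Lemma 2(c) gives $\mathcal I\ge cng/m$, and therefore $\mathcal I/L\ge cg^{1+1/k}/A$. The function $\rho_k$ is nondecreasing, and it changes by a bounded factor when its argument does. Hence $\max(\mathcal J,n/m)\ge cn\Gamma(g)/m$. Lemmas 3 and 4 now give

$$\hat t-t=O_P\big(\{m/(n\Gamma(g))\}^{1/2}\big).$$

Dividing by $18\sqrt m$ proves (5). ∎

### A.3. Proofs of the Corollaries

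*Corollary 1.* The ratio

$$g/\Gamma(g)=\min\{g,\ 1/\rho_k(g^{1+1/k}/A)\}$$

is the minimum of an increasing and a nonincreasing function of $g$. Substitution in (2) shows that both have order $\Pi$ at $g=\Pi$, and $1\le\Pi\le m$. Thus $\sup_gg/\Gamma(g)\asymp\Pi$ and $\Gamma(\Pi)\asymp1$. Theorem 2 gives the upper bound, and Theorem 1 with $g=\Pi$ gives the lower bound. ∎

*Corollary 2.* Let the $X_i$ be independent random signs. For symmetric $G$, the variable $X_iv_i$ has law $G$ and is independent of $X_i$. Observing $\beta+v_i$ is therefore equivalent to observing $(X_i,X_i\beta+v_i)$. From the latter one can generate model (1) with $\theta=0$ and apply Theorem 2.

For $s\le1/512$, the proof of Theorem 1 already bounds the experiment $(X_i,X_i\beta+v_i)$. For $s>1/512$, the normal law used there has variance at least $c/g$ when $g\le m/2$, so the same two-point bound applies. ∎
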